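\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eff}{\operatorname{eff}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\setlist[enumerate]{label=(\roman*),leftmargin=2.2em}

\title{The Hidden Mesh in Mesh-Free Weak-Form Regression\\ for Interaction Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many test functions, fixed in advance, weak-form regression needs in order to learn a radial interaction kernel in $\R^d$ efficiently. Although the unknown is a function of one variable, the answer is the size of a $d$-dimensional mesh. For a piecewise-linear dictionary of resolution $h$, the best family of $L$ spatial tests retains a fraction of order $\min\{1,Lh^d\}$ of the Fisher information, in the worst case over well-conditioned systems. Order $h^{-d}$ tests are necessary for every radial dictionary on an annulus and every true kernel of bounded Lipschitz constant, provided diffusion does not blur the resolution. This holds for all temporal tests and regression weights, even if a fixed number of moments of the initial law is known. We also prove an explicit bound that is exponential in the smaller of the dimension and the dictionary size. Finally, we construct two radial atoms for which any family of $o(2^{d/2}/d)$ tests yields identical population regressions for two identifiable systems with different kernels.
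\end{abstract}

\noindent\textbf{Keywords:} Interaction kernels, weak-form regression, test functions, asymptotic efficiency, curse of dimensionality.

\section{Introduction}

In many models of swarms, cells, and molecules, the force between two agents depends only on their distance. Learning it is then a one-dimensional problem, and estimators based on velocities attain one-dimensional rates in any state dimension under a coercivity condition \cite{LZTM}. Weak-form methods replace velocities by population averages of test functions, which is attractive when positions are noisy. We ask whether they keep this independence of the dimension.

One approach chooses the tests beforehand. Messenger and Bortz \cite{MB} evaluate such tests on a spatial grid. The recent paper \cite{MF} removes the grid by averaging over particles and sampled pairs. It bounds the squared coefficient error by a multiple of $\sigma^2/N+(\Delta t)^{2p}+\sigma_{\rm obs}^2+\Delta t/P$, in which no mesh size appears. Both analyses assume that the tests produce a nondegenerate population design. Other work studies the tuning of tests \cite{TB} and the rank of tested systems for generic inputs \cite{BHOT}.

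Another approach builds the tests from the data and the dictionary \cite{LL,GLL,WL}. Gao, Lang, and Lu \cite{GLL} motivate it by remarking that tests which ignore the data must be numerous. That remark is the closest antecedent of our results. We know of no earlier lower bound that quantifies it for interaction kernels.

We show that the mesh removed in \cite{MF} returns through its identifiability assumption, however the fixed tests are designed. Our contributions are as follows.
\begin{itemize}
\item We prove that order $h^{-d}$ fixed tests are needed to retain a constant fraction of the information about a radial dictionary of resolution $h$. Random trigonometric tests give a matching bound. Together these determine the worst-case loss as a function of the number of tests (Theorems~\ref{thm:lower} and~\ref{thm:upper}).
\item We prove a bound with explicit dependence on the dimension. For any $M$ linearly independent radial atoms, $L$ tests retain at most a fraction $2L/\binom{M+d-4}{M-2}$ of the information for some system whose coercivity constant is at least $1/7$ (Theorem~\ref{thm:sphere}).
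\item We show that identifiability can be lost altogether with two atoms and exponentially many tests, and that the LASSO can then be inconsistent (Theorem~\ref{thm:blind}).
\end{itemize}

Our hard examples contain a dense cluster at an unknown location inside a diffuse cloud. Averaging over translates to bound a linear width is classical \cite{Pinkus}, as is the gap between fixed and adaptive bases \cite{Barron}. Here the argument must handle an arbitrary dictionary, and a norm that depends on the translate through the nonlinear dynamics. The upper bound adapts Gaussian sketching \cite{HMT}, and Theorem~\ref{thm:blind} uses Forster's sign-rank bound \cite{Forster}.

\paragraph{Notation.}
Throughout, $d\ge2$ and the time horizon is $[0,1]$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for the $L^2(\R^d)$ norm, and $\ip{\cdot}{\cdot}_\mu$, $\|\cdot\|_\mu$ for the inner product and norm of $L^2(\mu)$. The closed centered ball of radius $r$ is $B_r$, and $\varsigma$ is the uniform law on the unit sphere. The Fourier transform is $\widehat F(\xi)=\int F(x)e^{-i\xi\cdot x}dx$. A vector field is \emph{radial} if it has the form $f(|z|)z/|z|$. We identify quadratic forms with their matrices.

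\section{Methodology}

We first recall the regression of \cite{MF}. We then identify the quantity that governs its accuracy.

\subsection{Particle Model and Weak-Form Regression}

Fix Lipschitz radial atoms $\Phi_1,\dots,\Phi_M$, and write $K_u(z)=\sum_ju_j\Phi_j(z)=f_u(|z|)z/|z|$ for $u\in\R^M$. With $K^\star=K_{\theta^\star}$, the particles solve
\[
dX_i=\frac1N\sum_{j\ne i}K^\star(X_i-X_j)\,dt+\sigma\,dW_i,
\qquad X_i(0)\overset{\rm iid}{\sim}\rho_0 .
\]
We call $(\theta^\star,\rho_0,\sigma)$ a \emph{system}. Its mean-field flow $\rho_t$ is the law of the unique solution of $dX_t=(K^\star*\rho_t)(X_t)\,dt+\sigma\,dW_t$ with $X_0\sim\rho_0$ \cite{Sznitman}. Set $v_{u,t}=K_u*\rho_t$.

Choose spatial tests $\varphi_1,\dots,\varphi_L$ and temporal tests $\psi_1,\dots,\psi_{L_t}\in C_c^1((0,1))$. From noisy discrete positions and $P$ sampled pairs per time, \cite{MF} assembles a matrix $\widetilde A$ and a response $\widetilde b$. Their population versions are
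\begin{equation}\label{eq:A}
(A^\infty u)_{\ell k}=\frac1{\sqrt{LL_t}}\int_0^1\psi_k(t)\ip{\nabla\varphi_\ell}{v_{u,t}}_{\rho_t}dt,
\qquad b^\infty=A^\infty\theta^\star .
\end{equation}
Let $\epsilon_N=(\Delta t)^{2p}+\sigma_{\rm obs}^2+\Delta t/P$ collect the errors from trapezoidal quadrature, observation noise, and pair sampling. Under the standing assumptions of \cite{MF}, its Appendix~C shows that
\begin{equation}\label{eq:source}
\begin{gathered}
\E|\widetilde A-A^\infty|^2=O(N^{-1}+\epsilon_N),\\
(\widetilde b-\widetilde A\theta^\star)_{\ell k}
=\frac{\sigma}{N\sqrt{LL_t}}\sum_i\int_0^1\psi_k\nabla\varphi_\ell(X_i)\cdot dW_i+r_{\ell k},
\qquad \E|r|^2=O(\epsilon_N).
\end{gathered}
\end{equation}
Its recovery bounds are proportional to $\gamma_\infty^{-2}$ for least squares with known support and to $\gamma_{\infty,\rm sp}^{-4}$ for the LASSO. Here $\gamma_\infty$ is a lower bound on $|A^\infty u|/|u|$ for $u$ supported on $S=\operatorname{supp}\theta^\star$, and $\gamma_{\infty,\rm sp}$ is one on the cone $\|u_{S^c}\|_1\le3\|u_S\|_1$.

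\subsection{Information Retained by a Test Family}

Let $E=\operatorname{span}\{\varphi_\ell\}$. Our lower bounds allow any \emph{test space}, meaning any finite-dimensional $E\subset C_b^1(\R^d)$. Define
\[
G(u)=\int_0^1\|v_{u,t}\|_{\rho_t}^2dt,\qquad
I_E(u)=\int_0^1I_{E,t}(u)\,dt,\qquad
I_{E,t}(u)=\sup_{\varphi\in E,\ \|\nabla\varphi\|_{\rho_t}\le1}\ip{\nabla\varphi}{v_{u,t}}_{\rho_t}^2 .
\]
The matrix $G/\sigma^2$ is the limiting Fisher information per particle, and $\sigma^2G^{-1}$ is the asymptotic covariance of maximum likelihood \cite{Kasonga,DMH}. The number $I_{E,t}(u)$ is the squared norm of the projection of $v_{u,t}$ onto $\nabla E$. For $G\succ0$, the \emph{efficiency} of $E$ is
\[
\eff(E)=\min_{u\ne0}\,I_E(u)/G(u)\in[0,1].
\]
Its meaning comes from the usual calculation for moment estimators \cite{Hansen}.

\begin{proposition}[Asymptotic covariance]\label{prop:gmm}
Suppose that \eqref{eq:source} holds, $\sigma>0$, and $N\epsilon_N\to0$. Let $\Omega\succeq0$ be such that $(A^\infty)^\top\Omega A^\infty$ is invertible, and let $\hat\theta$ minimize $|\Omega^{1/2}(\widetilde A\theta-\widetilde b)|$. Then $\sqrt N(\hat\theta-\theta^\star)$ converges in law to $\zeta\sim\mathcal N(0,\sigma^2V)$, where $V\succeq I_E^{-1}$. Whenever $I_E$ is invertible, suitable temporal tests and weights bring $V$ arbitrarily close to $I_E^{-1}$.
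\end{proposition}

Thus, for some linear functional of $\theta^\star$, weak least squares needs at least $1/\eff(E)$ times as many particles as maximum likelihood to reach the same asymptotic variance. This is so even with negligible observation, quadrature, and sampling errors.

\section{Main Results}

Our first result concerns dictionaries supported in $\{1\le|z|\le2\}$. We say that such a dictionary has \emph{resolution $h$} if some $m\ge d$ of its atoms are supported in a shell of width $mh$. Every such dictionary with $M\ge d$ atoms has resolution $1/M$. We put
\[
\kappa=\max\Bigl\{h^{-1},\ \max_{u\ne0}\|\nabla K_u\|/\|K_u\|\Bigr\},
\]
which is of order $1/h$ for splines. Appendix~\ref{app:ass} states the conditions formally.

\begin{theorem}[Fixed tests need a mesh]\label{thm:lower}
Fix $d$, $\Lambda_0>0$, and an integer $q\ge0$. There are constants $c,C>0$ and laws $\rho_0^y$, $y\in B_1$, depending only on $(d,\Lambda_0,q)$, with the following properties. The laws are supported in $B_C$ and have the same moments up to order $q$. Suppose that Assumption~\ref{ass:res} holds, $\Lambda:=\Lip(K^\star)\le\Lambda_0$, and $0\le\sigma\le c/\kappa$. Then the systems $(\theta^\star,\rho_0^y,\sigma)$ satisfy:
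\begin{enumerate}
\item \textbf{Coercivity.} $G^y(u)\ge c\|K_u\|^2$ for all $u$ and $y$.
\item \textbf{Loss of information.} For every test space $E$ of dimension at most $L$, and $y$ uniform on $B_1$,
\[
\E_y\eff^y(E)\le C\eta,\qquad \eta:=Lh^d+\Lambda^2(Lh^d)^{1/d}.
\]
\end{enumerate}
\end{theorem}

Constant efficiency therefore requires $L\gtrsim h^{-d}$, for every admissible true kernel. For weak kernels, with $\Lambda^2\le h^{d-1}$, we have $\eta\le2Lh^d$. Since (ii) is an average, it also covers randomly drawn tests. Since the moments agree, it covers tests that are centered, whitened, or otherwise tuned using the initial moments up to order $q$. The condition on $\sigma$ says that the diffusion length is below the finest scale of the dictionary.

\begin{corollary}[Consequences for the regression]\label{cor:reg}
In the setting of Theorem~\ref{thm:lower}, with possibly different constants:
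\begin{enumerate}
\item For any $L$ spatial tests there is a $y$ such that every estimator in Proposition~\ref{prop:gmm} has asymptotic risk $\E\|K_\zeta\|^2\ge c\sigma^2m/\eta$. The likelihood covariance $\sigma^2G^{-1}$ gives risk at most $C\sigma^2M$.
\item For any number of tests with $|\nabla\varphi_\ell|\le1$ and $|\psi_k|\le1$, if the $m$ atoms in the shell are active, there is a $y$ such that
\[
\max\{\gamma_\infty^2,\gamma_{\infty,\rm sp}^2\}\le C(h^d+\Lambda^2h)\,\lambda_{\max}(G^y).
\]
\end{enumerate}
\end{corollary}

For weak kernels, part (ii) exhibits the factor $h^{-d}$ inside the constants of \cite{MF}. Part (i) shows that the loss belongs to the estimator, so a sharper analysis cannot remove it.

For the converse, let $\mathcal S(C_0)$ be the class of systems that are coercive, essentially confined to a ball, and have no concentration of pair distances at scale $h$ (Assumption~\ref{ass:class}). It contains the systems of Theorem~\ref{thm:lower} once $C_0\ge C(d,\Lambda_0,q)$.

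\begin{theorem}[Matching upper bound]\label{thm:upper}
Given $d$ and $C_0$, there are $c,C,h_0>0$ such that the following holds under Assumptions~\ref{ass:res} and~\ref{ass:inv} with $h\le h_0$. There is a Euclidean space $\mathcal H$ of trigonometric polynomials, depending only on $(d,C_0,h)$, with $\dim\mathcal H\le Ch^{-d}$, such that:
\begin{enumerate}
\item $\eff(\mathcal H)\ge0.99$ for every system in $\mathcal S(C_0)$.
\item If $E$ is spanned by $L\ge8M$ independent standard Gaussian elements of $\mathcal H$, then for each system in $\mathcal S(C_0)$, with probability at least $1-Ce^{-cL}$,
\[
\eff(E)\ge c\min\{1,Lh^d\}.
\]
\end{enumerate}
\end{theorem}

The constants above depend on $d$. The next bound is explicit and imposes no support condition. It is stated at $\theta^\star=0$, where efficiency measures the ability to detect a weak interaction. Let $D_l=\binom{l+d-2}{l}+\binom{l+d-3}{l-1}$ be the dimension of the spherical harmonics of degree $l\ge1$, and $D_0=1$.

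\begin{theorem}[Explicit dependence on the dimension]\label{thm:sphere}
Let $M\ge3$ Lipschitz radial atoms be linearly independent on $B_2$. Let $\theta^\star=0$ and $\rho_0^y=(\delta_y+\varsigma)/2$ for $|y|=1$. There is $\sigma_0>0$, depending only on the atoms, such that for $0\le\sigma\le\sigma_0$ and every test space of dimension at most $L$,
\[
G^y(u)\ge\frac17\iint|K_u(x-x')|^2\rho_0^y(dx)\rho_0^y(dx'),
\qquad
\int\eff^y(E)\,\varsigma(dy)\le\frac{2L}{D_{M-2}} .
\]
\end{theorem}

Note that $D_{M-2}\ge\binom{M+d-4}{M-2}\ge2^{\min\{M,d\}-2}$. Our last result concerns identifiability itself.

\begin{theorem}[Identical regressions for different kernels]\label{thm:blind}
For each $d$ there are two radial atoms with Lipschitz constants at most $75$ and the following property. Let $\sigma=0$, and take any $L$ spatial tests with $(d+1)(L+1)\le2^{d/2-1}$. Then there are two systems, with $\theta^\star=(1,0)$ and $\theta^\star=(0,1)$, such that:
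\begin{enumerate}
\item both satisfy $G(u)\ge|u|^2/(100d)$;
\item for every choice of temporal tests they have the same $(A^\infty,b^\infty)$, and the two columns of $A^\infty$ are equal.
\end{enumerate}
\end{theorem}

Here no positive $\gamma_{\infty,\rm sp}$ exists, and no fixed continuous function of $(\widetilde A,\widetilde b)$ is consistent for both systems. To see the LASSO fail, take the first system and double the second atom, so that $(0,\frac12)$ fits the population regression exactly. Compare the objective $\frac12|\widetilde A\theta-\widetilde b|^2+\lambda\|\theta\|_1$ with its value at that point, using \eqref{eq:source}. Whenever $\lambda/(N^{-1}+\epsilon_N)\to\infty$, every minimizer has $\ell_1$ norm at most $\frac12+o_{\mathbb P}(1)$, whereas $\|\theta^\star\|_1=1$.

\section{Examples}

\paragraph{Piecewise-linear dictionary.}
Let $\Phi_j(z)=z\,b_j(|z|)$, where the $b_j$ are the hat functions at $M$ equally spaced interior knots of $[1,2]$. Assumptions~\ref{ass:res} and~\ref{ass:inv} hold with $m=M$ and $h=1/M$. Fix $C_0$ large. For all large $M$ and all $L\ge8M$, Theorems~\ref{thm:lower} and~\ref{thm:upper} give the sharp law
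\[
\sup_{\text{random }E,\ \dim E\le L}\ \ \inf_{\mathcal S(C_0)}\ \E\,\eff(E)\ \asymp\ \min\{1,L/M^d\}.
\]

\paragraph{A fixed number of localized atoms.}
Take $M=m=d$ adjacent radial bumps of width $h$, all active. The support is known and the number of unknowns does not grow as $h\to0$. Order $h^{-d}$ tests are still necessary, so sparsity does not help.

\paragraph{Ten dimensions.}
For $d=10$ and $M=14$ we have $D_{12}=201552$. With $25$ spatial tests, the number used in \cite{MF}, Theorem~\ref{thm:sphere} gives a system with efficiency below $1/4000$. This is a worst-case statement, not one about the experiments reported there.

\paragraph{Tests built from the flow.}
Each radial atom has a potential $\Psi_j$. The $M$ time-dependent tests $\Psi_j*\rho_t$ of \cite{LL,GLL,WL} have gradients that span every $v_{u,t}$, so they lose no information in the projection. The gap between $M$ and $M^d$ is thus due to fixing the tests, and not to the weak form.

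\section{Conclusion}

With fixed tests, efficient weak-form regression for a radial kernel takes as many tests as a $d$-dimensional mesh has cells. The guarantees of \cite{MF} therefore cannot be made uniformly free of the mesh size unless the tests use more of the data than a fixed number of initial moments. Our results concern this regression and do not limit other uses of the observations. We have not treated diffusion lengths above the dictionary resolution, nor shown that the term $\Lambda^2(Lh^d)^{1/d}$ is sharp. The optimal exponent in Theorem~\ref{thm:blind} is also open.

\appendix

\section{Detailed Assumptions}\label{app:ass}

\begin{assumption}[Resolution]\label{ass:res}
The atoms are linearly independent, Lipschitz, radial, and supported in $\mathcal A=\{1\le|z|\le2\}$. For some $m\ge d$, there are $m$ atoms supported in a common shell $\{a\le|z|\le a+mh\}\subset\mathcal A$.
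\end{assumption}

The other two assumptions are used only in Theorem~\ref{thm:upper}. In both, $C_0\ge1$.

\begin{assumption}[Inverse inequality]\label{ass:inv}
For all $u$ and almost every $z$,
\[
|\nabla K_u(z)|^2\le C_0h^{-3}\int_{|r-|z||\le C_0h}f_u(r)^2\,dr .
\]
\end{assumption}

This holds when the $f_u$ are continuous piecewise polynomials of bounded degree on cells of length comparable to $h$, by equivalence of norms on each cell.

\begin{assumption}[The class $\mathcal S(C_0)$]\label{ass:class}
For all $u$, all $t\in[0,1]$, and independent $X,X'\sim\rho_t$:
\begin{enumerate}
\item $G(u)\ge\|K_u\|^2/C_0$;
\item $\mathbb P(|X|>C_0)\le C_0h^2$;
\item $\mathbb P(|X-X'|\in\mathcal J)\le C_0h$ for every interval $\mathcal J\subset[\frac34,\frac94]$ of length at most $h$.
\end{enumerate}
\end{assumption}

\section{Proof of Theorem~\ref{thm:lower} and Supporting Results}

In this appendix, constants depend only on $(d,\Lambda_0,q)$. Since $f_u(1)=0$,
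\begin{equation}\label{eq:sup}
\|K_u\|_\infty\le\int_1^2|f_u'|\le C\kappa\|K_u\|,\qquad \|K^\star\|_\infty\le\Lambda .
\end{equation}

\subsection{Directions with a Small Fourier Transform}

Let $J(s)=\int\omega_1\sin(s\omega_1)\,\varsigma(d\omega)$. In polar coordinates, every integrable radial field $F$ satisfies
\begin{equation}\label{eq:radial}
\widehat F(\xi)=-i\frac{\xi}{|\xi|}\int F(z)\cdot\frac z{|z|}\,J(|\xi||z|)\,dz .
\end{equation}
The derivative $J^{(k)}$ is an oscillatory integral over the sphere with amplitude $\omega_1^{k+1}$. Each fixed $C^r$ norm of this amplitude grows polynomially in $k$. The stationary-phase estimate for the sphere \cite[Chapter~VIII]{Stein} therefore gives
\begin{equation}\label{eq:J}
|J^{(k)}(s)|\le C2^k(1+s)^{-(d-1)/2},\qquad k\ge0,\ s\ge0 .
\end{equation}

\begin{lemma}[Hard directions]\label{lem:hard}
Under Assumption~\ref{ass:res}, there are $n\ge m/2$ vectors $u^1,\dots,u^n$, supported on the $m$ atoms in the shell, such that the fields $K_{u^j}$ are orthonormal in $L^2(\R^d)$. For $U$ uniform on these vectors:
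\begin{enumerate}
\item $\E_U\bigl|\int K_U\cdot w\bigr|^2\le Ch\sup_{\mathcal A}|w|^2$ for every bounded vector field $w$;
\item $\E_U|\widehat K_U(\xi)|^2\le Ch^d$ for every $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $k=\lfloor m/2\rfloor$, so that $2k\ge d-1$ and $m\le3k$. On the span of the $m$ atoms, impose the $k$ conditions $\int f_u(r)r^{i+d-1}dr=0$ for $0\le i<k$. Take an orthonormal basis of the resulting subspace. The shell has volume at most $Cmh$, so Bessel's inequality gives (i).

For $|\xi|\ge1/(12eh)$, part (i) with \eqref{eq:radial} and \eqref{eq:J} gives $\E_U|\widehat K_U(\xi)|^2\le Ch|\xi|^{1-d}\le Ch^d$.

For smaller $\xi\ne0$, subtract from $r\mapsto J(|\xi|r)$ its Taylor polynomial of degree $k-1$ at $a$. By the moment conditions, this does not change \eqref{eq:radial}. On the shell, the remainder is at most
\[
C\frac{(2mh|\xi|)^k}{k!}|\xi|^{-(d-1)/2}\le C(6eh|\xi|)^k|\xi|^{-(d-1)/2}.
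\]
Since $\|K_U\|_{L^1}^2\le Cmh$, we obtain $|\widehat K_U(\xi)|^2\le Ckh(6eh|\xi|)^{2k}|\xi|^{1-d}$. The right side is nondecreasing in $|\xi|$. At $|\xi|=1/(12eh)$ it is at most $Ck4^{-k}h^d\le Ch^d$. Finally, $\widehat K_U(0)=0$ because $K_U$ is odd.
\end{proof}

\subsection{The Initial Laws and Their Flows}

Choose $R\ge\Lambda_0+6$ with $e^{d\Lambda_0}(3/R)^d\le1/8$. Let $\pi^y=\delta_y+\operatorname{Unif}(y+B_R)$. This measure, of mass two, consists of a cluster and a cloud.

We cancel the dependence of its moments on $y$ with remote point masses. Let $a_1,\dots,a_{n_q}$ be the points of a translate of $\{0,3,\dots,3q\}^d$ with all $|a_j|\ge R+\Lambda_0+5$. Let $s_j(y)$ be the $\pi^y$-integral of the tensor Lagrange polynomial of the node $a_j$. Then $\sum_js_j(y)\delta_{a_j}$ has the same moments as $\pi^y$ up to order $q$. Fix $\alpha>0$ with $\alpha|s_j(y)|\le1/n_q$ for all $j$ and $y\in B_1$, and set
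\begin{equation}\label{eq:init}
\rho_0^y=\alpha\pi^y+\sum_j\bigl(n_q^{-1}-\alpha s_j(y)\bigr)\delta_{a_j}.
\end{equation}
This is a probability law. Its moments up to order $q$ are those of the uniform law on the nodes. Put $\beta=\alpha/|B_R|$.

\begin{lemma}[Structure of the flow]\label{lem:flow}
Let $\Lambda\le\Lambda_0$ and let $\sigma$ be at most a small constant. There is $\delta\le C\sigma^{d+2}$ such that, for all $t$ and $y$, the flow $\rho_t$ started from \eqref{eq:init} is within $\delta$, in total variation norm, of a measure
\[
\rho_t'=\mu_t(\cdot-y)+g_t(\cdot-y)\,dx+\nu_t^y .
\]
Here $\mu_t$ and $g_t$ are $O(d)$-invariant and independent of $y$, and:
\begin{enumerate}
\item $\mu_t$ is supported in $B_{1/4}$, has mass in $[\alpha(1-\delta),\alpha]$, and $\int|x|\,d\mu_t\le C\alpha\sigma$;
\item $g_t$ is supported in $B_{R+\Lambda_0+1}$, $0\le g_t\le\beta e^{d\Lambda}$, and $|g_t-\beta|\le C(\Lambda+\delta)$ on $B_5$;
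\item $\nu_t^y$ is supported in $\bigcup_j(a_j+B_{1/4})$.
\end{enumerate}
Moreover, $\rho_t\ge c\,dx$ on $y+B_5$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Decoupled dynamics.}
Let each of the $n_q+1$ components of \eqref{eq:init} evolve by the mean-field equation as if the others were absent. Let $\widetilde X_t$ be the resulting process, started from $\rho_0^y$, and let $\widetilde\rho_t$ be its law. The drift field of each component is $\Lambda$-Lipschitz and bounded by $\Lambda$. By uniqueness, each component remains $O(d)$-invariant about its center, so its drift vanishes there. The first component is the translate by $y$ of a flow that does not depend on $y$.

Let $\mathcal O=\{\sigma\sup_{t\le1}|W_t|\le e^{-\Lambda_0}/4\}$ and $\tau=\mathbb P(\mathcal O^c)$. Markov's inequality gives $\tau\le C\sigma^{2d+6}$. Define $\rho_t'=\mathbb P(\widetilde X_t\in\cdot\,;\mathcal O)$, and split it according to the starting point. By Gr\"onwall's inequality, a particle started at a center stays within $e^{\Lambda}\sigma\sup_t|W_t|$ of it. This proves (i) and (iii) for any $\delta\ge\tau$.

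For a fixed Brownian path, the solution map of a $\Lambda$-Lipschitz drift is a homeomorphism of $\R^d$. Both it and its inverse are $e^\Lambda$-Lipschitz, so it sends Lebesgue measure to a density between $e^{-d\Lambda}$ and $e^{d\Lambda}$. On $\mathcal O$ it moves points by at most $\Lambda_0+\frac14$, so the preimage of $y+B_5$ lies in $y+B_R$. Averaging over paths gives $g_t\le\beta e^{d\Lambda}$ everywhere and $g_t\ge\beta e^{-d\Lambda}(1-\tau)$ on $B_5$. This proves (ii). The same argument for the true drift $b_t=K^\star*\rho_t$ gives the lower bound on $\rho_t$.

\textbf{Step 2: Comparison with the true dynamics.}
Let $\Xi_t$ be the drift of $\widetilde X_t$, and let $\tilde b_t=K^\star*\widetilde\rho_t$. The parts of $\rho_t'$ from different components are at distance at least $5/2$, which exceeds the range of $K^\star$. Hence $|\Xi_t-\tilde b_t(\widetilde X_t)|$ is at most $\Lambda\tau$ on $\mathcal O$, and at most $\Lambda$ always. Its second moment is at most $C\tau$.

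Couple $\widetilde X$ with the true process $X$ through the same initial point and Brownian motion. We have $\|b_t-\tilde b_t\|_\infty\le\Lambda\E|X_t-\widetilde X_t|$, so Gr\"onwall's inequality gives $\E|X_t-\widetilde X_t|\le C\sqrt\tau$. Therefore $\E|\Xi_t-b_t(\widetilde X_t)|^2\le C\tau$.

If $\sigma=0$, then $\tau=0$ and $X=\widetilde X$. Otherwise, Girsanov's theorem bounds the relative entropy of the law of $\widetilde X$ with respect to that of $X$ by $C\tau/\sigma^2$. Pinsker's inequality then gives $\|\rho_t-\rho_t'\|_{\rm TV}\le\tau+C\sqrt\tau/\sigma\le C\sigma^{d+2}$.
\end{proof}

\subsection{From the Flow to the Information Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $t$ and omit it from the notation. Since $\sigma\kappa\le c$ and $\kappa\ge1/h$,
\begin{equation}\label{eq:delta}
\delta\le\delta\kappa^2\le C(\sigma\kappa)^{d+2}h^d .
\end{equation}
Put $F=K_u*\mu$ and $H=K_u*g$. The field $F$ is radial and supported in $\{\frac34\le|x|\le\frac94\}$, so it vanishes on the support of $\mu$. The field $v'=K_u*\rho'$ satisfies $\|v_u-v'\|_\infty\le\delta\|K_u\|_\infty$. Since $K_u$ is supported in $\mathcal A$, the field $v'$ vanishes on the support of $\nu^y$ and equals $(F+H)(\cdot-y)$ on $y+B_{R+\Lambda_0+1}$.

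\medskip\noindent\textbf{Step 1: Coercivity.}
By Lemma~\ref{lem:flow} and the choice of $R$,
\[
\|F-\mu(\R^d)K_u\|\le C\alpha\sigma\kappa\|K_u\|,\qquad
\|H\|_{L^2(B_3)}\le|B_3|\beta e^{d\Lambda_0}\|K_u\|\le\frac\alpha8\|K_u\|.
\]
With \eqref{eq:sup} and \eqref{eq:delta}, this gives $\|v_u\|_{L^2(y+B_3)}\ge\frac\alpha2\|K_u\|$ once $\sigma\kappa$ is small enough. Since $\rho\ge c\,dx$ on this ball, (i) follows.

The other conditions of Assumption~\ref{ass:class} also hold. Indeed, $\rho'$ has bounded support and $\delta\le Ch^2$. Under $\rho'\otimes\rho'$, a distance in $[\frac34,\frac94]$ occurs only if one of the two points belongs to the part with bounded density $g$.

\medskip\noindent\textbf{Step 2: Reduction to a fixed Hilbert space.}
Let $e_1,\dots,e_{L'}$, with $L'\le L$, be an orthonormal basis of $\{\mathbf 1_{B_4}\nabla\varphi:\varphi\in E\}$ in $L^2(dx)$. This basis does not depend on $y$. Let $\varphi\in E$ satisfy $\|\nabla\varphi\|_\rho\le1$. Since $B_4\subset y+B_5$, we have $\|\nabla\varphi\|_{L^2(B_4)}\le C$.

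Write $\rho\wedge\rho'=\chi\rho'$ with $0\le\chi\le1$. Both $\rho-\chi\rho'$ and $(1-\chi)\rho'$ have mass at most $\delta$. Let a subscript $y$ denote translation by $y$. Cauchy--Schwarz gives
\[
\ip{\nabla\varphi}{v_u}_\rho
=\int\nabla\varphi\cdot F_y\,\chi g_y\,dx+\int\nabla\varphi\cdot H_y\,\chi\,(d\mu_y+g_y\,dx)+O(\sqrt\delta\|K_u\|_\infty).
\]
The second integral is at most $\|H\|_{\mu+g\,dx}$ in absolute value, because $\chi\rho'\le\rho$. The first integrand is supported in $B_4$. Replacing $\chi$ by $1$ there changes the integral by at most $C\|K_u\|_\infty(\|g\|_\infty\delta)^{1/2}$. Expanding $\mathbf 1_{B_4}\nabla\varphi$ in the basis and using \eqref{eq:sup} and \eqref{eq:delta}, we obtain
\begin{equation}\label{eq:reduce}
I^y_{E,t}(u)\le C\sum_\ell\Bigl|\int e_\ell(x)\cdot(Fg)(x-y)\,dx\Bigr|^2+C\|H\|_{\mu+g\,dx}^2+Ch^d\|K_u\|^2 .
\end{equation}
From now on, take $u=U$ from Lemma~\ref{lem:hard}.

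\medskip\noindent\textbf{Step 3: The field of the cloud.}
Plancherel's theorem and Lemma~\ref{lem:hard}(ii) give $\E_U\|H\|_{g\,dx}^2\le Ch^d\|g\|^2\le Ch^d$. For $|x|\le\frac14$, oddness gives $H(x)=\int K_U(z)(g(x-z)-\beta)\,dz$. Applying Lemma~\ref{lem:hard}(i) to each coordinate yields $\E_U\|H\|_\mu^2\le Ch(\Lambda+\delta)^2$.

\medskip\noindent\textbf{Step 4: The field of the cluster.}
Let $\Pi(\xi)=\sum_\ell|\widehat e_\ell(\xi)|^2$. Bessel's inequality gives $\Pi\le d|B_4|$, and Plancherel's theorem gives $\int\Pi\le(2\pi)^dL$. Extend the average over $y\in B_1$ to an integral over $\R^d$. By Plancherel's theorem again, the sum in \eqref{eq:reduce} has mean over $(y,U)$ at most
\[
C\int\Pi(\xi)\,\E_U|\widehat{Fg}(\xi)|^2\,d\xi .
\]
Split $Fg=\beta F+F(g-\beta)$. Since $|\widehat F|\le|\widehat K_U|$, the first part contributes at most $CLh^d$.

The second part is a radial field. By \eqref{eq:radial}, its Fourier transform at $\xi$ has modulus
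\[
\Bigl|\int F\cdot w\Bigr|=\Bigl|\int K_U(z)\cdot\Bigl[\int w(z+x)\,\mu(dx)\Bigr]dz\Bigr|,
\qquad
w(z)=\mathbf 1_{\{\frac34\le|z|\le\frac94\}}(g(z)-\beta)J(|\xi||z|)\frac z{|z|}.
\]
By \eqref{eq:J} and Lemma~\ref{lem:hard}(i), its mean square is at most $Ch(\Lambda+\delta)^2(1+|\xi|)^{1-d}$. Use the pointwise bound on $\Pi$ for $|\xi|\le L^{1/d}$ and the integral bound elsewhere. This gives
\[
\int\Pi(\xi)(1+|\xi|)^{1-d}d\xi\le CL^{1/d}+CL\cdot L^{(1-d)/d}\le CL^{1/d}.
\]

Collecting Steps 2--4, using \eqref{eq:delta}, and integrating in $t$, we find
\begin{equation}\label{eq:key}
\E_y\E_U\,I_E^y(U)\le C\bigl(Lh^d+\Lambda^2hL^{1/d}\bigr)=C\eta .
\end{equation}
By (i), $\eff^y(E)\le C\,\E_UI_E^y(U)$. This proves (ii).
\end{proof}

\subsection{Consequences for Estimators}

\begin{proof}[Proof of Proposition~\ref{prop:gmm}]
Write $A=A^\infty$. For $w\in\R^{LL_t}$, put $\varphi_t^w=(LL_t)^{-1/2}\sum w_{\ell k}\psi_k(t)\varphi_\ell\in E$. Define $\Sigma$ by $w^\top\Sigma w=\int_0^1\|\nabla\varphi_t^w\|_{\rho_t}^2dt$.

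After scaling by $\sqrt N$, the bracket of the martingale in \eqref{eq:source} converges in probability to $\sigma^2\Sigma$, by propagation of chaos \cite{Sznitman}. The martingale central limit theorem and \eqref{eq:source} give the stated limit, with $V=D\Sigma D^\top$ and $D=(A^\top\Omega A)^{-1}A^\top\Omega$.

By Cauchy--Schwarz, $(w\cdot Au)^2\le(w^\top\Sigma w)I_E(u)$. Taking $w=D^\top a$ gives $(a\cdot u)^2\le(a^\top Va)I_E(u)$ for all $a$ and $u$. Hence $I_E$ is invertible and $V\succeq I_E^{-1}$.

For the last claim, $u^\top A^\top\Sigma^\dagger Au$ is the squared norm of the projection of $v_u$ onto $\operatorname{span}\{\psi_k\nabla\varphi_\ell\}$ in $L^2(\rho_t(dx)\,dt)$. It increases to $I_E(u)$ as the $\psi_k$ run through a sequence with dense span in $L^2(0,1)$. The weight $\Omega=\Sigma^\dagger$ then gives $V=(A^\top\Sigma^\dagger A)^{-1}\to I_E^{-1}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
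By \eqref{eq:key}, some $y$ satisfies $\E_UI_E^y(U)\le C\eta$. Use coordinates in which $\|K_u\|$ is the Euclidean norm. The risk is $\sigma^2\tr V$, and
\[
\tr V\ge\sum_{j=1}^n(u^j)^\top I_E^{-1}u^j\ge\sum_{j=1}^n\frac1{I_E(u^j)}\ge\frac n{\E_UI_E(U)}\ge\frac{cm}\eta .
\]
In the same coordinates, $\tr G^{-1}\le CM$ by coercivity. This proves (i).

For (ii), \eqref{eq:A} gives $|A^\infty u|^2\le L^{-1}\sum_\ell I_{\R\varphi_\ell}(u)$. Apply \eqref{eq:key} to each one-dimensional space $\R\varphi_\ell$ and average over $\ell$. Some $y$ and $j$ then satisfy $|A^\infty u^j|^2\le C(h^d+\Lambda^2h)$. The vector $u^j$ is supported on $S$, and $c\le G^y(u^j)\le\lambda_{\max}(G^y)|u^j|^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Here constants depend only on $(d,C_0)$. Integrating Assumption~\ref{ass:inv} gives $\int(f_u')^2\le Ch^{-2}\|K_u\|^2$, and hence
\begin{equation}\label{eq:sup2}
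\|K_u\|_\infty^2\le2\int|f_uf_u'|\le Ch^{-1}\|K_u\|^2 .
\end{equation}

\paragraph{Step 1: Trigonometric approximation.}
Let $\varepsilon\in(0,1)$ be chosen below. Let $\mathcal H$ be the space of real mean-zero trigonometric polynomials with period $4C_0+8$ in each coordinate and frequencies $|\xi|\le1/(\varepsilon h)$. Its inner product is the mean of $\nabla\varphi\cdot\nabla\varphi'$ over a period cell. Its dimension satisfies $n\le C(\varepsilon h)^{-d}$.

The potential $\Psi_u(z)=-\int_{|z|}^\infty f_u$ is supported in $B_2$ and has gradient $K_u$. Let $\Psi_u^\circ$ and $K_u^\circ$ be the periodizations. Fix a real Schwartz function $\omega$ with integral one and Fourier transform supported in $B_1$, and let $\omega_s=s^{-d}\omega(\cdot/s)$. Define $p_{u,t}\in\mathcal H$ as $\Psi_u^\circ*\omega_{\varepsilon h}*\rho_t$ minus its mean. Young's inequality gives $\|p_{u,t}\|_{\mathcal H}\le C\|K_u\|$.

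Let $Z=X-X'$ for independent $X,X'\sim\rho_t$. By Jensen's inequality,
\[
\|\nabla p_{u,t}-v_{u,t}\|_{\rho_t}^2\le\E|(K_u^\circ*\omega_{\varepsilon h}-K_u)(Z)|^2 .
\]
The event $|Z|>2C_0$ contributes at most $Ch\|K_u\|^2$, by \eqref{eq:sup2} and Assumption~\ref{ass:class}(ii). Suppose now that $|Z|\le2C_0$ and $|w|\le\frac18$. Then $K_u^\circ(Z-w)=K_u(Z-w)$, and Assumption~\ref{ass:inv} gives
\[
|K_u(Z-w)-K_u(Z)|^2\le C_0|w|^2h^{-3}\int_{|r-|Z||\le C_0h+|w|}f_u(r)^2\,dr .
\]
If $C_0h\le\frac18$, Fubini's theorem and Assumption~\ref{ass:class}(iii) yield
\[
\E\bigl[\mathbf 1_{\{|Z|\le2C_0\}}|K_u^\circ(Z-w)-K_u(Z)|^2\bigr]\le C|w|^2h^{-3}(h+|w|)\|K_u\|^2 .
\]
For $|w|>\frac18$ the same bound follows from \eqref{eq:sup2}. Integrating against $|\omega_{\varepsilon h}(w)|$ and using Assumption~\ref{ass:class}(i), we get
\begin{equation}\label{eq:approx}
\|\nabla p_{u,t}-v_{u,t}\|_{\rho_t}^2\le C(\varepsilon^2+h)\|K_u\|^2\le G(u)/100
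\end{equation}
once $\varepsilon$ and $h_0$ are small. Thus $I_{\mathcal H}(u)\ge0.99\,G(u)$, which proves (i).

\paragraph{Step 2: Sketching at a fixed time.}
Let $\Gamma:\R^L\to\mathcal H$ be the standard Gaussian matrix whose range is $E$. Fix $t$, and define $Q\succeq0$ on $\mathcal H$ by $\ip\varphi{Q\varphi}_{\mathcal H}=\|\nabla\varphi\|_{\rho_t}^2$. For an orthonormal basis $(\phi_j)$ of $\mathcal H$, translation invariance gives $\sum_j|\nabla\phi_j(x)|^2=n$ at every $x$. Hence $\tr Q=n$.

Let $\mathcal Z\subset\mathcal H$ be spanned by the leading $\min\{n,\lfloor L/8\rfloor\}$ eigenvectors of $Q$ and the representers of the $M$ functionals $\varphi\mapsto\ip{\nabla\varphi}{\Phi_j*\rho_t}_{\rho_t}$. Then $\dim\mathcal Z\le L/4$. Let $\mathsf P$ be the orthogonal projection onto $\mathcal Z$, and let $D=Q^{1/2}(1-\mathsf P)$. We have $|D|^2\le n$ and $\|D\|_{\rm op}^2\le8n/L$.

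We use two standard Gaussian estimates \cite{DS,HMT}. Each of
\[
s_{\min}(\mathsf P\Gamma)\ge\sqrt L-\sqrt{\dim\mathcal Z}-x,
\qquad
\|D\Gamma\|_{\rm op}\le|D|+(\sqrt L+x)\|D\|_{\rm op}
\]
fails with probability at most $e^{-x^2/2}$, where $\mathsf P\Gamma$ is viewed as a map to $\mathcal Z$. Take $x=\sqrt L/4$. With probability at least $1-2e^{-L/32}$, the map $\mathsf P\Gamma$ has a right inverse of norm at most $4/\sqrt L$, and $\|D\Gamma\|_{\rm op}\le5\sqrt n$.

On this event, for each $u$ choose $a\in\R^L$ with $\mathsf P\Gamma a=\mathsf Pp_{u,t}$ and $|a|\le4\|p_{u,t}\|_{\mathcal H}/\sqrt L$. The test $\varphi=\Gamma a$ satisfies $\varphi-p_{u,t}\perp\mathcal Z$. Therefore
\[
\ip{\nabla\varphi}{v_{u,t}}_{\rho_t}=\ip{\nabla p_{u,t}}{v_{u,t}}_{\rho_t},
\qquad
\|\nabla(\varphi-p_{u,t})\|_{\rho_t}^2=\|D(\Gamma a-p_{u,t})\|_{\mathcal H}^2\le C\frac nLG(u).
\]
Write $G_t(u)=\|v_{u,t}\|_{\rho_t}^2$. For $s\ge0$ we have $I_{E,t}(u)\ge2s\ip{\nabla\varphi}{v_{u,t}}_{\rho_t}-s^2\|\nabla\varphi\|_{\rho_t}^2$. With \eqref{eq:approx}, this gives
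\begin{equation}\label{eq:good}
I_{E,t}(u)\ge s\Bigl(G_t(u)-\frac{G(u)}{100}\Bigr)-Cs^2\Bigl(G_t(u)+\Bigl(1+\frac nL\Bigr)G(u)\Bigr)
\quad\text{for all }u\text{ and }s\ge0 .
\end{equation}

\paragraph{Step 3: Integration in time.}
Let $\mathcal B$ be the random set of times at which \eqref{eq:good} fails. By Fubini's theorem, $\E\tr(G^{-1}\int_{\mathcal B}G_t\,dt)\le2Me^{-L/32}$. So $\int_{\mathcal B}G_t\,dt\preceq G/2$ with probability at least $1-4Me^{-L/32}\ge1-Ce^{-cL}$. On this event, integrating \eqref{eq:good} over the complement of $\mathcal B$ gives
\[
I_E(u)\ge\bigl(0.49s-Cs^2(1+n/L)\bigr)G(u).
\]
Choose $s$ to be a small multiple of $(1+n/L)^{-1}$. Since $n\le Ch^{-d}$, this proves (ii). \qed

\section{Proofs of Theorems~\ref{thm:sphere} and~\ref{thm:blind}}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
\textbf{Step 1: The initial field.}
For unit vectors $x,y$, write $F_y(x)=K_u(x-y)=(x-y)f(x\cdot y)$. The function $f$ is bounded because $K_u$ is Lipschitz and vanishes at $0$. The quantity $[u]=\|F_y\|_\varsigma$ is independent of $y$ and is a norm on $\R^M$.

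By symmetry, $K_u*\varsigma(x)=ax$ on the sphere, where $a=\int(1-x\cdot y)f(x\cdot y)\,\varsigma(dx)=\ip{F_y}x_\varsigma$. Thus $v_{u,0}=(F_y+ax)/2$ there, and
\[
\|v_{u,0}\|_{\rho_0^y}^2=\tfrac18[u]^2+\tfrac12a^2,
\qquad
\iint|K_u(x-x')|^2\rho_0^y(dx)\rho_0^y(dx')=\tfrac34[u]^2 .
\]
Since $\theta^\star=0$, the law $\rho_t$ is that of $X_t=X_0+\sigma W_t$. Hence
\[
\bigl(\E|v_{u,t}(X_t)-v_{u,0}(X_0)|^2\bigr)^{1/2}\le2\sqrt d\,\sigma\Lip(K_u)\le\epsilon_u:=\frac{[u]}{20\sqrt{8D_{M-2}}}
\]
for all $u$ and all $\sigma\le\sigma_0$, where $\sigma_0>0$ exists by equivalence of norms on $\R^M$. It follows that $G^y(u)\ge(0.95)^2[u]^2/8$. As $(0.95)^2/6>1/7$, this proves the first claim.

\medskip\noindent\textbf{Step 2: A hard direction.}
Choose $u\ne0$ with $\int f(x\cdot y)(x\cdot y)^i\,\varsigma(dy)=0$ for $0\le i\le M-2$. Then $a=0$. Averaging over the orthogonal maps that fix $x$ shows that $f(x\cdot y)$ is orthogonal to all polynomials in $y$ of degree at most $M-2$.

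Define $T:L^2(\varsigma)\to L^2(\varsigma;\R^d)$ by $Tp=\int F_y\,p(y)\,\varsigma(dy)$. It has Hilbert--Schmidt norm $[u]$ and annihilates polynomials of degree at most $M-3$. The operator $T^*T$ commutes with $O(d)$, so it acts as a scalar $\lambda_l\ge0$ on the harmonics of degree $l$. Now $\sum_l\lambda_lD_l=[u]^2$, $\lambda_l=0$ for $l\le M-3$, and $D_l$ is nondecreasing. Hence
\begin{equation}\label{eq:T}
\int\ip e{F_y}_\varsigma^2\,\varsigma(dy)\le\|T\|_{\rm op}^2\le[u]^2/D_{M-2}
\qquad\text{whenever }\|e\|_\varsigma\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: Projection.}
Let $x\sim\varsigma$ and $x_t=x+\sigma W_t$. Choose at most $L$ functions $\phi_\ell\in E$ whose gradients form an orthonormal basis of $\nabla E$ for the law of $x_t$. Put $e_\ell(x)=\E[\nabla\phi_\ell(x_t)\mid x]$. These fields do not depend on $y$ and satisfy $\|e_\ell\|_\varsigma\le1$.

Let $\|\nabla\varphi\|_{\rho_t}\le1$. The coefficient vector of $\nabla\varphi$ in this basis has norm at most $\sqrt2$. Since $v_{u,0}(y)=0$, the number $\ip{\nabla\varphi}{v_{u,t}}_{\rho_t}$ is within $\epsilon_u$ of $\frac14\E[\nabla\varphi(x_t)\cdot F_y(x)]$. Therefore
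\[
I_{E,t}^y(u)^{1/2}\le\Bigl(\frac18\sum_\ell\ip{e_\ell}{F_y}_\varsigma^2\Bigr)^{1/2}+\epsilon_u .
\]
By \eqref{eq:T} and Minkowski's inequality, $\int I_E^y(u)\,\varsigma(dy)\le(1.05)^2L[u]^2/(8D_{M-2})$. Dividing by the lower bound on $G^y(u)$ completes the proof.
\end{proof}

For Theorem~\ref{thm:blind} we use Forster's theorem \cite{Forster}: if $\mathsf S\in\{\pm1\}^{n\times n}$, then every real matrix whose entries are nonzero and have the signs of $\mathsf S$ has rank at least $n/\|\mathsf S\|_{\rm op}$.

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
\textbf{Step 1: The atoms.}
Let $s(k)=(-1)^{\lfloor k/2\rfloor}=\operatorname{Re}((1-i)i^k)$. For $j=1,2$, let $\phi_j$ be the piecewise-linear function with integer knots that takes the following values. It equals $s(k)$ at $2jd+k$ for $0\le k\le d-1$, equals $-1$ at the integers in $[6d,18d]$, and vanishes at all other integers. Set $\Phi_j(z)=z\,\phi_j(|z|^2)/d$. Then $\Lip(\Phi_j)\le(1+4(18d+1))/d\le75$.

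\medskip\noindent\textbf{Step 2: A cloud that the tests cannot see.}
Let $\mathcal Q=\{0,1\}^{d-1}\times\{0\}$, and let $\mathsf S_{xy}=s(|x-y|^2)$ for $x,y\in\mathcal Q$. The Walsh characters diagonalize $\mathsf S$, with eigenvalues $\operatorname{Re}((1-i)^{r+1}(1+i)^{d-1-r})$ for $0\le r\le d-1$. Thus $\|\mathsf S\|_{\rm op}\le2^{d/2}$, and every matrix with these signs has rank at least $2^{d/2-1}$.

Let $\mathcal V$ be the space of functions on $\mathcal Q$ spanned by $1$, the coordinates, the derivatives $\partial_k\varphi_\ell$, and the functions $x\cdot\nabla\varphi_\ell$. Its dimension is at most $d+(d+1)L<2^{d/2-1}$. Hence there is $y\in\mathcal Q$ for which no $p\in\mathcal V$ satisfies $\mathsf S_{xy}p(x)>0$ for all $x\in\mathcal Q$. By the separating hyperplane theorem, $0$ lies in the convex hull of the functionals $p\mapsto\mathsf S_{xy}p(x)$, $x\in\mathcal Q$. So some probability law $\nu$ on $\mathcal Q$ satisfies
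\begin{equation}\label{eq:annih}
\sum_x\nu(x)\mathsf S_{xy}p(x)=0\qquad\text{for all }p\in\mathcal V .
\end{equation}

\medskip\noindent\textbf{Step 3: The two systems.}
Let $\mathbf e$ be the last coordinate vector, and let $a_\pm=(20\sqrt d\pm\frac12\sqrt{18d})\,\mathbf e$. For $j=1,2$, put $j'=3-j$ and $\bar y=y+\sqrt{2j'd}\,\mathbf e$. System $j$ has kernel $\Phi_j$ and initial law
\[
\tfrac14\bigl(\nu+\delta_{\bar y}+\delta_{a_+}+\delta_{a_-}\bigr).
\]
Both atoms vanish on $\mathcal Q-\mathcal Q$. For $x\in\mathcal Q$, we have $\Phi_j(x-\bar y)=0$ and $\Phi_{j'}(x-\bar y)=\mathsf S_{xy}(x-\bar y)/d$. The two masses started at $a_\pm$ approach their midpoint, with squared separation $18de^{-t/d}\in[6d,18d]$. They stay out of range of $\mathcal Q$ and $\bar y$, which remain at rest.

On the moving pair the two atoms agree, and its motion is the same in both systems. The resting points contribute nothing to $\ip{\nabla\varphi_\ell}{\Phi_j*\rho_t}_{\rho_t}$. Their contribution to $\ip{\nabla\varphi_\ell}{\Phi_{j'}*\rho_t}_{\rho_t}$ is
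\[
\frac1{16d}\sum_x\nu(x)\mathsf S_{xy}\bigl(\nabla\varphi_\ell(x)-\nabla\varphi_\ell(\bar y)\bigr)\cdot(x-\bar y),
\]
which vanishes by \eqref{eq:annih}. In both systems, both columns of $A^\infty$ therefore equal the contribution of the pair, and so does $b^\infty$. This proves (ii).

Finally, $|x-\bar y|^2\ge2d$ on $\mathcal Q$, and the squared separation of the pair is at least $6d$. Hence
\[
G(u)\ge\frac{u_{j'}^2}{32d}+\frac{3(u_1+u_2)^2}{16d}\ge\frac{u_{j'}^2+(u_1+u_2)^2}{32d}\ge\frac{|u|^2}{96d},
\]
which proves (i).
\end{proof}

\end{document}
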